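# Network topologies for which the diagonal-stability small-gain condition is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time diagonal stability (DTDS) of a gain-weighted interconnection matrix guarantees finite-gain $L_2$ stability of a network. We ask for which digraphs this condition is exact, meaning that for all real weights its failure is witnessed by linear time-invariant sub-systems. We define a graph index $\nu$ and prove that exactness holds for all sub-system dimensions iff $\nu\le5$. The threshold is $2$ if the witnesses must be real constant gains, and $3$ if the weights may be complex. The known exactness theorems for the structured singular value, which bound the number of sub-systems, thus extend to networks of any size. For single-input single-output sub-systems we obtain two finer classifications: of all digraphs that are exact for real constant gains, and of all digraphs with a self-loop at every node that are exact for complex weights.

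**Index terms:** Small-gain theorem, diagonal stability, structured singular value, zero patterns.

## I. Introduction

A small-gain argument certifies a network using only its wiring and a gain bound for each component. Ofir and Margaliot [1] showed that it suffices for $\Gamma A$ to be (block) DTDS, where $\Gamma$ holds the gains and $A$ the interconnection weights. For two single-input single-output (SISO) sub-systems, the inequalities in [1, Prop. 1] amount to $\det(I-S\Gamma A)>0$ for the four matrices $S=\operatorname{diag}(\pm1,\pm1)$. So in this case a test that covers all nonlinear sub-systems demands no more than constant gains already force. Which wirings have this property?

Earlier results on necessity include: (1) DTDS is always necessary if the sub-systems may be time-varying [2], [3]; (2) for linear time-invariant (LTI) sub-systems the relevant quantity is the structured singular value, which equals its diagonal scaling bound for up to three sub-systems with complex weights [4], five with real weights [5], and two with real weights and real gains [6], and these counts are sharp; and (3) exact criteria are known for non-negative weights [7] and for uncertain couplings [8]. Continuous-time diagonal stability has been characterized on acyclic graphs [9] and on cactus graphs [10]. Graph structure is also known to control the rank of solutions of other semidefinite programs [11], [12]. We know of no earlier characterization of the digraphs on which the scaling bound is exact.

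We give such a characterization in all three settings of item (2) when the sub-system dimensions are arbitrary (Theorem 1). SISO sub-systems admit more digraphs. We determine all of them for real gains (Theorem 2), and all those with a self-loop at every node for complex weights (Theorem 3).

Section II collects background, and Section III contains the results. Section IV translates them into statements about networked systems, and Section V lists the cases left open. The SISO theorems are proved in the appendices.

We write $A^*$ for the conjugate transpose, $|A|$ for the entrywise modulus, $\|\cdot\|$ for the Euclidean or induced norm, and $\|\cdot\|_F$ for the Frobenius norm. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. Digraphs may have loops but not parallel arcs. A *leaf* is a node with exactly one neighbor other than itself. A *two-way tree* is a tree with every edge replaced by two opposite arcs. A *circulation* gives each arc $e$ a weight $f_e\ge0$ so that the weights entering and leaving each node $i$ have the same sum, denoted $d_i$. Every strongly connected digraph has a positive circulation.

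## II. Preliminaries

### A. Diagonal stability and the structured singular value

Let $A=[A_{ij}]$ have blocks $A_{ij}\in\mathbb F^{m_i\times m_j}$, $i,j=1,\dots,n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Put
$$\bar\mu(A):=\inf_D\|D^{1/2}AD^{-1/2}\|,$$
where $D=\operatorname{diag}(\delta_1I_{m_1},\dots,\delta_nI_{m_n})$ with $\delta_i>0$. The condition in [1, Thm. 1] is $\bar\mu(\Gamma A)<1$.

For a matrix $X$ with block rows $X_i$, consider the inequalities
$$\|(AX)_i\|_F\ge t\|X_i\|_F,\qquad i=1,\dots,n.\tag{1}$$
For $\mathbb K\in\{\mathbb R,\mathbb C\}$ containing $\mathbb F$, the structured singular value $\mu_{\mathbb K}(A)$ is the largest $t$ for which a nonzero column vector over $\mathbb K$ solves (1). Equivalently, $\mu_{\mathbb K}(A)\ge1$ iff $\det(I-\Delta A)=0$ for some $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n)$ over $\mathbb K$ with $\|\Delta\|\le1$.

**Proposition 1** (see [6], [13]). *We have $\bar\mu(A)\ge t$ iff (1) has a nonzero solution over $\mathbb F$ with any number of columns. If the nonzero blocks of $A$ form a strongly connected digraph, the infimum defining $\bar\mu(A)$ is attained.*

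Thus $\mu_{\mathbb K}\le\bar\mu$. A solution of (1) survives a small change in $A$ if $t$ is slightly decreased, so $\bar\mu$ is lower semicontinuous. By compactness, $\mu_{\mathbb K}$ is upper semicontinuous. Both quantities are invariant under transposition, and for a block triangular matrix both are the maximum over its diagonal blocks.

### B. Common zeros of quadratic forms

We consider three settings.

| $(\mathbb F,\mathbb K)$ | Interpretation | $\kappa$ | $p$ |
|---|---|---|---|
| $(\mathbb R,\mathbb R)$ | static links, constant gains | 2 | 2 |
| $(\mathbb R,\mathbb C)$ | static links, LTI sub-systems | 5 | 3 |
| $(\mathbb C,\mathbb C)$ | LTI links and sub-systems, at one frequency | 3 | 2 |

In each row, $\kappa$ is the real dimension of the space of traceless self-adjoint $p\times p$ matrices over $\mathbb F$. The following consequence of Barvinok's rank bound [14] is used in [5].

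**Proposition 2.** *Given at most $\kappa-1$ traceless self-adjoint $r\times r$ matrices $H_k$ over $\mathbb F$, there is a nonzero $\xi\in\mathbb K^r$ with $\xi^*H_k\xi=0$ for all $k$.*

## III. Conditions for exactness of the networked small-gain theorem

Let $G$ be a digraph on the nodes $1,\dots,n$. We say that $A$ has *topology* $G$ if $A_{ij}=0$ whenever $j\to i$ is not an arc. For given dimensions $m_i$, call $G$ *$(\mathbb F,\mathbb K)$-exact* if $\mu_{\mathbb K}(A)=\bar\mu(A)$ for every $A$ over $\mathbb F$ with topology $G$.

Exactness passes to sub-digraphs and to the reversed digraph, and $G$ is exact iff its strong components are. From now on, $G$ is strongly connected and has at least one arc.

The *port graph* of $G$ is the undirected bipartite graph with input ports $u_1,\dots,u_n$, output ports $y_1,\dots,y_n$, and an edge $y_ju_i$ for each arc $j\to i$. We identify edges with arcs. Put $\sigma_v=1$ at input ports and $\sigma_v=-1$ at output ports. A *junction* is a connected component of the port graph.

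Let $K$ be a connected subgraph of the port graph with at least one edge. A *region* of $K$ is a weakly connected component of $G-K$, the digraph left when the arcs of $K$ are deleted. The ports of $K$ whose nodes lie in one region form a *class*. By strong connectivity, every region contributes both an input port and an output port to its class. Define
$$\nu(K):=\#\{\text{ports of }K\}-\#\{\text{classes of }K\},$$
and let $\nu(G)$ be the maximum of $\nu(K)$ over all junctions $K$.

**Theorem 1.** *Fix one of the three settings. If $\nu(G)\le\kappa$, then $G$ is exact for all dimensions $m_1,\dots,m_n$. If $\nu(G)>\kappa$ and $m_i\ge p$ for all $i$, then $G$ is not exact.*

**Remark 1.** The complete digraph with loops has one junction, with $2n$ ports and $n$ classes. Hence $\nu=n$, and we recover the counts in [4]–[6]. In general, $\nu(G)$ is smaller than the number of ports in the largest junction, whatever the value of $n$. Computing it requires only finding connected components.

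The proof treats one junction at a time, and uses three lemmas. Consider a matrix over $\mathbb F$, indexed by the ports, of the form
$$W=\begin{bmatrix}E_u&-M\\-M^*&E_y\end{bmatrix}\succeq0,\tag{2}$$
where $E_u,E_y$ are block diagonal, with a block $E_v\succ0$ for each port $v$. Call $P\ne0$ *matched* if $WP=0$ and, for every $i$, $\operatorname{tr}(P_v^*E_vP_v)$ has the same value at $v=u_i$ and $v=y_i$.

**Lemma 1.** *The matrix $A=E_u^{-1/2}ME_y^{-1/2}$ satisfies $\|A\|\le1$. Moreover, $\bar\mu(A)=1$ iff there is a matched matrix over $\mathbb F$, and $\mu_{\mathbb K}(A)=1$ iff there is a matched vector over $\mathbb K$.*

*Proof.* After a congruence, $E_v=I$ for all $v$, so $\|A\|\le1$. If $X$ solves (1) with $t=1$, then summing the squares shows that all the inequalities are equalities and that $A^*AX=X$. Hence stacking $AX$ over $X$ gives a matched matrix. Conversely, the lower half of a matched matrix solves (1) with $t=1$. ∎

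Now let $W_K$ be a matrix of the form (2) indexed by the ports of a subgraph $K$. Assume that its diagonal blocks are $w_vI$, and that its off-diagonal blocks are nonzero exactly on the edges of $K$. Comparing the two block rows of $W_KP=0$ gives
$$\sum_v\sigma_vw_v\|P_v\|_F^2=0.\tag{3}$$
Call a solution $P\neq0$ over $\mathbb F$ *balanced* if the sum in (3) vanishes over each class separately. Call $K$ *tame* if, for every such $W_K$ and every balanced $P$, there are a nonzero vector $\psi$ over $\mathbb K$ and numbers $t_c\ge0$ such that
$$W_K\psi=0,\qquad\|\psi_v\|=t_c\|P_v\|_F\quad\text{for every class }c\text{ and every }v\in c.$$

A *mesh* is a maximal 2-connected subgraph of the port graph that contains a cycle. Every edge is either a bridge or lies in exactly one mesh.

**Lemma 2.** *If all junctions are tame, then $G$ is exact. In the SISO case, $G$ is also exact if all meshes and bridges are tame.*

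*Proof.* Call the subgraphs in question *pieces*. By semicontinuity, it suffices to treat $A$ with a nonzero block on every arc. By Proposition 1, we may scale $A$ so that $\|A\|=\bar\mu(A)=1$. Form (2) with $M=A$ and $E_v=I$, and take a matched $P$.

We can write $W=\sum_KW_K$, with one matrix as above for each piece. For junctions this is clear. In the SISO case, suppose that a port $v$ separates two sets of ports $U$ and $U'$. Write $W$ as a Gram matrix, and split the vector of $v$ into its projection onto the span of the vectors of $U$ and the remainder. This splits $W$ into positive semidefinite matrices supported on $U\cup\{v\}$ and $U'\cup\{v\}$. Repeating this standard step gives the decomposition. As each $W_K\succeq0$, we have $W_KP=0$.

We maintain a family of matrices $P^K$, not all zero, and numbers $\pi_i$, such that $W_KP^K=0$ and $\|P^K_v\|_F=\pi_i$ whenever $v\in\{u_i,y_i\}$ is a port of $K$. Initially, $P^K$ is the restriction of $P$.

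Each nonzero $P^K$ in such a family is balanced. To see this, fix a region of $K$ and sum $\sigma_v\pi_i^2$ over both ports $v$ of each of its nodes $i$. The result is zero. At every port, the weights $w_v$ of the pieces containing it add up to one. Every piece other than $K$ lies in a single region, so it contributes zero by (3). What remains is the sum over the class.

Now process the pieces in turn. If $P^K=0$, replace it by the zero vector. Otherwise replace it by the vector $\psi$ given by tameness, and multiply the other $P^L$ and the $\pi_i$ in the region of each class $c$ by $t_c$. The stated properties are preserved.

At the end, every $P^K$ is a vector. For junctions, these vectors form a matched vector. For meshes and bridges, first multiply them by scalars of modulus one so that they agree at common ports. This is possible because the pieces and the cut vertices form a forest. By Lemma 1, $\mu_{\mathbb K}(A)=1$. ∎

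**Lemma 3.** *If $\nu(K)\le\kappa$, then $K$ is tame. In particular, bridges are tame.*

*Proof.* After a unitary change of columns and deletion of zero columns, $P$ has full column rank. For each port with $P_v\ne0$, let $q_v(\xi):=\|P_v\xi\|^2/\|P_v\|_F^2$. This quadratic form has trace one. In each class $c$ containing such ports, choose one, $v_c$, and impose $q_v(\xi)=q_{v_c}(\xi)$ for the others.

These are at most $\nu(K)$ equations given by traceless forms. By balance, and by (3) applied to $P\xi$,
$$\sum_c\ \sum_{v\in c,\ P_v\ne0}\sigma_vw_v\|P_v\|_F^2\,(q_v-q_{v_c})\equiv0,$$
so one equation is redundant. Proposition 2 gives a solution $\xi\ne0$, and $\psi=P\xi$ is as required. ∎

*Proof of Theorem 1.* The first statement follows from Lemmas 2 and 3. For the second, we may take $m_i=p$, since padding with zeros changes neither $\mu_{\mathbb K}$ nor $\bar\mu$.

Let $K$ be a junction with $\nu(K)>\kappa$, and choose a base port in each class. At least $\kappa+1$ other ports remain. Assign to $\kappa$ of them matrices $H_v$ that form a basis of the traceless self-adjoint $p\times p$ matrices over $\mathbb F$. Choose $H_v$ at one more of them so that $\sum_v\sigma_vH_v=0$, with $H_v=0$ at all other ports.

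Since $K$ is connected and bipartite, there are traceless self-adjoint matrices $H_e$, zero off $K$, with $\sum_{e\ni v}H_e=H_v$. They are found by peeling the leaves of a spanning tree of $K$.

Take a positive circulation $f$, and $\varepsilon>0$ so small that $F_e:=f_eI+\varepsilon H_e\succ0$ for all $e$. Define $W$ by
$$x^*Wx=\sum_{e=vw}(x_v-x_w)^*F_e(x_v-x_w).$$
This has the form (2), with $M$ of topology $G$ and $E_v=d_iI+\varepsilon H_v$ for $v\in\{u_i,y_i\}$. The matrix with all $P_v=I_p$ is matched, so $\bar\mu(A)=1$.

Suppose that $x$ is a matched vector. It is constant on each junction, say equal to $\xi$ on $K$. The number $\tau_v:=x_v^*E_vx_v/d_i$ is the same at $u_i$ and $y_i$, and is constant on each junction other than $K$. Hence it is constant on each region of $K$. On $K$,
$$\tau_v=\|\xi\|^2+\varepsilon\,\xi^*H_v\xi/d_i.$$
Comparison with the base ports gives $\xi^*H_v\xi=0$ for all $v$. Thus $\xi\xi^*$, or its real part if $\mathbb F=\mathbb R$, is a multiple of $I_p$. Its rank is less than $p$, so $\xi=0$. Then $\tau$ vanishes on every region, so $x=0$, a contradiction. Therefore $\mu_{\mathbb K}(A)<1$. ∎

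### A. The case of SISO sub-systems and real gains

Call a mesh *tree-like* if each of its classes has exactly two ports, and its arcs, viewed as arcs between classes, form a two-way tree together with some loops.

**Theorem 2.** *For SISO sub-systems, the following are equivalent.*

1. *$G$ is $(\mathbb R,\mathbb R)$-exact.*
2. *A real matrix $A$ with topology $G$ is DTDS iff $\det(I-SA)>0$ for every signature matrix $S$.*
3. *Every mesh is tree-like.*

See Appendix B for the proof.

**Example 1.** The full $2\times2$ pattern has one mesh, which is tree-like, and statement 2 gives [1, Prop. 1]. The directed triangle with three loops has one mesh, which is not tree-like. For a concrete failure, let $A=0.6(I-\Pi)$, where $\Pi$ is a cyclic $3\times3$ permutation matrix. Then
$$\det(I-SA)=\prod_i(1-0.6s_i)+0.216\,s_1s_2s_3\ge0.04,$$
yet the spectral radius of $A$ is $0.6\sqrt3>1$.

### B. The case of SISO sub-systems and complex weights

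A *ring* is obtained from a directed cycle of length at least two by replacing each arc with a nonempty family of internally disjoint directed paths of length one or two. We call such a family a *stage*, the original nodes *hubs*, and the new nodes *relays*.

**Theorem 3.** *Suppose that the sub-systems are SISO and that $G$ has a loop at every node. Delete leaves from $G$, one at a time, until none is left. Then $G$ is $(\mathbb C,\mathbb C)$-exact iff the remaining digraph has at most three nodes or is, apart from its loops, a ring.*

See Appendix C for the proof.

**Example 2.** Place $n\ge3$ nodes on a circle and join neighbors in both directions, with no loops. For odd $n$ the port graph is one cycle and $\nu=n$. For even $n$ it consists of two cycles, each with a single class, and $\nu=n-1$. So this digraph is $(\mathbb R,\mathbb C)$-exact for all dimensions iff $n\le6$.

For SISO sub-systems it is never $(\mathbb R,\mathbb R)$-exact, by Theorem 2. It is always $(\mathbb C,\mathbb C)$-exact, by Lemma 2 and Lemma 5 below. By Theorem 3, adding all the loops destroys this property when $n\ge4$.

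## IV. Applications

Consider the network $u_i=v_i+\sum_jA_{ij}y_j$ of [1], with external inputs $v_i$, a real matrix $A$ of topology $G$, and $\Gamma=\operatorname{diag}(\gamma_iI_{m_i})$.

**Corollary 1.** *Suppose that one of the following holds.*

1. *$\nu(G)\le5$. This is so if every junction has at most six ports.*
2. *The sub-systems are SISO, and every mesh $K$ is tree-like, is a cycle, or has $\nu(K)\le5$.*
3. *The sub-systems are SISO, and $G$ is contained in one of the exact digraphs of Theorem 3.*

*If $\bar\mu(\Gamma A)\ge1$, then there are stable, strictly proper LTI sub-systems with gains at most $\gamma_i$ for which the network is not finite-gain $L_2$ stable. If $G$ is $(\mathbb R,\mathbb R)$-exact, they can be taken of the form $\gamma_i\Delta_i/(s+1)$ with real $\Delta_i$.*

*Proof.* In each case $G$ is $(\mathbb R,\mathbb C)$-exact: by Theorem 1, by Lemmas 2, 3 and 5, and by Theorem 3, respectively. So $\det(I-\Delta\Gamma A)=0$ for a block diagonal contraction $\Delta$, whose blocks may be taken of rank at most one.

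The usual all-pass interpolation [15, Ch. 9], followed by multiplication by $2s/(s+1)^2$, gives stable, strictly proper, real-rational $\Delta_i(s)$ of gain at most one with $\Delta_i(\mathrm i)=\Delta_i$. Use the sub-systems $\gamma_i\Delta_i(s)$. The closed-loop transfer matrix $T$ satisfies $I+T(s)A=(I-\Delta(s)\Gamma A)^{-1}$, so it has a pole at $s=\mathrm i$. For real $\Delta$, use $\Delta_i/(s+1)$ and $s=0$. ∎

The signs of $A$ can make DTDS weaker than the classical requirement that $|A|$ be Schur [1, Remark 3]. The next result identifies the topologies on which this never happens.

**Corollary 2.** *In the SISO case, "$A$ is DTDS" and "$|A|$ is Schur" are equivalent for all real $A$ with topology $G$ iff the port graph is a forest.*

*Proof.* On a forest, $A=S_1|A|S_2$ for some signature matrices $S_1,S_2$. Hence $\bar\mu(A)=\bar\mu(|A|)$, and a non-negative matrix is DTDS iff it is Schur [1, Remark 3].

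Otherwise, let $s_e=-1$ on one edge of a cycle and $s_e=1$ elsewhere. Apply Lemma 1 to the form $\sum_{e=vw}f_e(x_v-s_ex_w)^2$, where $f$ is a positive circulation. The rows of a matched matrix would all have the same norm and would vanish on the cycle. So none exists, and $A$ is DTDS. But $|A|$ is similar to a stochastic matrix. ∎

## V. Discussion

For sub-systems of arbitrary dimensions, exactness of the condition in [1] is decided by the index $\nu$, and the size of the network plays no further role. For SISO sub-systems two cases remain open: complex weights when some loops are absent, and real weights with LTI sub-systems. For these we have sufficient conditions but no classification. It would also be useful to bound $\bar\mu/\mu_{\mathbb K}$ on a given topology that is not exact.

## Appendix A: Three lemmas on SISO networks

All sub-systems are SISO in the appendices. By homogeneity, exactness means that if (1) with $t=1$ has a nonzero matrix solution, then it has a nonzero vector solution. If some $|a_{ii}|\ge1$, a coordinate vector is a solution. Otherwise, put $Z_i:=\sum_{j\ne i}a_{ij}X_j$. Completing the square turns the $i$th inequality into
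$$\|X_i-\lambda_iZ_i\|\le r_i\|Z_i\|,\qquad r_i:=\frac1{1-|a_{ii}|^2},\quad\lambda_i:=r_i\bar a_{ii}.\tag{4}$$

The first lemma is a counterpart of the result on acyclic matrices in [9].

**Lemma 4.** *In each of the three settings, attaching a leaf, with or without a loop, to a node that has a loop preserves exactness. In particular, two-way trees with loops are exact.*

*Proof.* Let node 1 be the leaf and node 2 its neighbor. By (4), the first inequality confines $X_1$ to a ball with center $\lambda_1a_{12}X_2$ and radius $r_1|a_{12}|\|X_2\|$. The only other inequality involving $X_1$ is the second. Some point of the ball satisfies it iff
$$\Big\|\lambda_1a_{12}a_{21}X_2+\sum_{j\ne1}a_{2j}X_j\Big\|\ge s\|X_2\|,\qquad s:=1-r_1|a_{12}a_{21}|.$$
If $s\le0$, there is a vector solution with $X_2=1$ and $X_j=0$ for $j>2$. If $s>0$, dividing by $s$ gives a system (1) on the smaller digraph. Its nonzero solutions are exactly the restrictions of the nonzero solutions of the original system, for any number of columns. ∎

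**Lemma 5.** *Tree-like meshes are tame. If $\mathbb K=\mathbb C$, cycles are tame.*

*Proof.* Let $K$ be tree-like, and regard its classes as nodes. A balanced $P$ is then matched for $W_K$. By the proof of Lemma 1, it gives a solution of (1) with $t=1$ on a two-way tree with loops. Apply Lemma 4 to the principal submatrix on the classes where $P\neq0$, and extend the resulting vector by zeros. This gives a matched vector $\psi$ that vanishes wherever $P$ does. As both are matched, $|\psi_v|/\|P_v\|$ is the same at the two ports of every other class.

Now let $K$ be a cycle with ports $1,\dots,N$. A null vector of $W_K$ is determined by two consecutive entries, so the nullity is at most two. If it is one, then $P$ has rank one and we are done.

If the nullity is two, conjugate by a diagonal unitary matrix so that all entries are real, except possibly the one joining $N$ and $1$. There is a null vector with $x_N=0$ and $x_1=1$. Rows $1,\dots,N-2$ show that $x$ is real, and row $N$ then shows that the remaining entry is real. Hence $\operatorname{Re}(PP^*)=gg^\top+hh^\top$ for real null vectors $g,h$. Take $\psi=g+\mathrm ih$. ∎

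**Lemma 6.** *Let $G$ be $(\mathbb F,\mathbb F)$-exact, let $K$ be a mesh, and let $f$ be a circulation that is positive off $K$. Let $W_K$ be a self-adjoint matrix over $\mathbb F$, indexed by the ports of $K$, with off-diagonal entries supported on the edges of $K$ and diagonal entries $\sum_{e\in K,\,e\ni v}f_e>0$. Suppose that:*

- *$W_KP=0$ for a two-column matrix $P$ over $\mathbb F$ of rank two with unit rows;*
- *deleting two ports $a,b$ from $W_K$ leaves a positive definite matrix.*

*Then there is a nonzero $\xi\in\mathbb F^2$ such that $|P_v\xi|$ is constant on each class.*

*Proof.* By eigenvalue interlacing, $W_K\succeq0$ and its kernel is the range of $P$. Add the form $f_e|x_v-x_w|^2$ for every edge $e=vw$ outside $K$. The result has the form (2), with $E_{u_i}=E_{y_i}=d_i$.

No path outside $K$ joins two ports of $K$. So $P$ extends to a matrix with unit rows that is constant along all edges outside $K$, and this extension is matched. By exactness, there is a matched vector $\psi$. It equals $P\xi$ on $K$, and $|\psi|$ is constant on each region. Every region contains a port of $K$, so $\xi\ne0$. ∎

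We check positive definiteness by the usual *M-matrix test*. A real symmetric matrix with non-positive off-diagonal entries is positive definite if it maps a positive vector to a non-negative vector that is nonzero on every component of its graph.

## Appendix B: Proof of Theorem 2

The function $\det(I-\Delta A)$ is affine in each $\Delta_i$ and equals one at $\Delta=0$. So it has no zero in $[-1,1]^n$ iff it is positive at all vertices of the cube. This proves that statements 1 and 2 are equivalent. Statement 3 implies statement 1 by Lemmas 2, 3 and 5.

Assume now that $G$ is exact. Call an arc *removable* if deleting it leaves $G$ strongly connected. We need two facts, the first being a special case of a theorem of Mader [16].

**(R1)** *Every cycle of the port graph has a removable edge.*

Let the cycle have length $2N$ and contain $y_i$. A spanning in-tree of $G$ rooted at $i$ uses at most $N-1$ of its edges, and a spanning out-tree rooted at $i$ uses at most $N$. An edge in neither tree is removable.

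**(R2)** *Let $K$ have more than two ports, and let $L$ be a set of its edges such that the two ends of each form a class. Then $G-L$ is strongly connected.*

For $e=(j\to i)\in L$, the corresponding region is entered only at $i$ and left only at $j$. Hence a simple path from $j$ to a node outside the region avoids $e$, and so does a simple path from that node to $i$. So $e$ is removable. The same argument applies after each deletion.

**Step 1: The ends of a removable edge $e=ab$ of a mesh $K$ form a class.**

Take a positive circulation $f$ on $G-e$, and put $f_e=0$. Fix $\omega_a=0$ and $\omega_b=\pi/2$, and minimize
$$-\sum_{vw\in K-e}f_{vw}\log\cos(\omega_v-\omega_w)$$
over the set where $|\omega_v-\omega_w|<\pi/2$ on all edges of $K-e$. This set is open and bounded, and contains the point with all free coordinates equal to $\pi/4$. The function tends to infinity at its boundary. So a minimizer exists, and it satisfies
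$$\sum_{w:\,vw\in K-e}f_{vw}\tan(\omega_w-\omega_v)=0,\qquad v\ne a,b.\tag{5}$$

If a port $v\ne a,b$ attained the maximum of $\omega$, then by (5) so would its neighbors. Following a path to $a$ that avoids $b$ would give a contradiction. The same argument applies to the minimum. Hence $0<\omega_v<\pi/2$ for $v\ne a,b$.

Give $W_K$ the diagonal required in Lemma 6, and put
$$(W_K)_{vw}=-\frac{f_{vw}}{\cos(\omega_v-\omega_w)}\ \text{ on }K-e,\qquad (W_K)_{ab}=\eta:=\sum_{w:\,aw\in K-e}f_{aw}\tan\omega_w.$$
Let $z_v=\exp(\mathrm i\omega_v)$. The edges of $K-e$ contribute $-\mathrm iz_v$ times the sum in (5) to $(W_Kz)_v$. That sum equals $\eta$ at $a$ and, by antisymmetry, $-\eta$ at $b$. Since $z_a=1$ and $z_b=\mathrm i$, the edge $e$ cancels both contributions. So $W_KP=0$ for $P_v=(\cos\omega_v,\sin\omega_v)$. After deleting $a$ and $b$, the M-matrix test applies with the vector $\cos\omega+\sin\omega$.

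By Lemma 6, there is a $\phi$ such that $\cos^2(\omega_v-\phi)$ is constant on classes. Thus two ports in one class satisfy $\omega_v=\omega_w$ or $\omega_v+\omega_w\equiv2\phi\pmod\pi$.

Take $a'\ne a$ in the class of $a$, and $b'\ne b$ in the class of $b$. Then $\omega_{a'}\in(0,\pi/2]$ and $\pi/2+\omega_{b'}\in[\pi/2,\pi)$ are both congruent to $2\phi$. Hence $a'=b$, $b'=a$ and $2\phi\equiv\pi/2$. This proves Step 1.

If $K$ is a cycle $a=v_1,\dots,v_{2N}=b$, then (5) makes $\omega$ strictly increasing along it. Each class is then a pair with $\omega_v+\omega_w=\pi/2$. So the classes are
$$\{v_k,v_{2N+1-k}\},\qquad k=1,\dots,N.\tag{6}$$

**Step 2: If $L$ is the set of removable edges of a mesh $K$, then $K-L$ has at most two components, and each of its edges lies in a two-arc cut of $G$ contained in $K$.**

By Step 1 and (R2), $G-L$ is strongly connected. By (R1), $K-L$ is a forest. Extend it to a spanning tree $T$ of $K$.

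Let $e\in K-T$, with fundamental cycle $C$. Deleting the other edges of $K-T$ leaves a strongly connected exact digraph in which $C$ is a mesh and $e$ is removable. There the classes of $C$ are given by (6). They are the same in $G$, because each deleted arc has both ends in one region of $K$.

By (R2), the edges $v_{2N}v_1$ and $v_Nv_{N+1}$ are in $L$. For $1\le k<N$, the mirror edges $v_kv_{k+1}$ and $v_{2N-k}v_{2N+1-k}$ are the only arcs between the first $k$ regions of $C$ and the others. So neither is removable, and any cycle of the port graph that contains one of them contains the other.

Thus $C-L$ consists of two mirror paths, and $C$ meets at most two components of $K-L$. If two fundamental cycles share an edge, they meet the same components. Indeed, for a shared edge in $L$, these are the components of its ends. For any other shared edge, each cycle also contains the mirror of that edge in the other cycle.

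In a 2-connected graph, the fundamental cycles cover all edges, and any two are linked by a chain in which consecutive cycles share an edge. This proves Step 2.

**Step 3: Every mesh $K$ is tree-like.**

Let $K$ have $V$ ports and $c$ classes, so that $V\ge2c$. Let $Q$ be the multi-digraph on the classes formed by the arcs of $K-L$. It is strongly connected. By Step 2, it has at least $V-2$ arcs and none of them is removable.

Take any directed cycle of $Q$, of length $\ell\ge2$. Together with an in-tree and an out-tree rooted at this cycle, it forms a strongly connected spanning subgraph with at most $\ell+2(c-\ell)$ arcs. This subgraph must be all of $Q$, so
$$V-2\le\#\{\text{arcs of }Q\}\le2c-\ell\le V-\ell.$$
Hence $V=2c$, every directed cycle of $Q$ has length two, and $Q$ has $2c-2$ arcs. So $Q$ is a two-way tree. By Step 1, the edges of $L$ are loops on it. ∎

## Appendix C: Proof of Theorem 3

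**Sufficiency.** By Lemma 4 and the three-node case [4], it remains to treat a ring. We use an angle argument of the kind behind the secant condition [17].

Let $X\ne0$ satisfy (4). A sum of balls is a ball. So eliminating the relays between consecutive hubs $h$ and $h'$ leaves one constraint of the form $\|Z_{h'}-\lambda X_h\|\le r\|X_h\|$. This elimination is reversible for any number of columns. Listing $Z_h,X_h$ around the ring gives a cyclic system
$$\|V_{k+1}-\hat\lambda_kV_k\|\le\hat r_k\|V_k\|,\qquad k=0,\dots,N-1,\quad V_N=V_0.$$
All $V_k$ are nonzero, since otherwise $X=0$.

Write $\hat\lambda_k=|\hat\lambda_k|\exp(\mathrm i\alpha_k)$. Let $\theta_k\in[0,\pi]$ be the angle between $V_{k+1}$ and $\exp(\mathrm i\alpha_k)V_k$, viewed as real vectors. By the triangle inequality for angles, the distance from $\sum\alpha_k$ to $2\pi\mathbb Z$ is at most $\sum\theta_k$. Choose $\beta_k$ with $|\beta_k|\le\theta_k$ and $\sum(\alpha_k+\beta_k)\in2\pi\mathbb Z$. The scalars
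$$\|V_k\|\exp\Big(\mathrm i\sum_{l<k}(\alpha_l+\beta_l)\Big)$$
have the same norms and no larger angles, so they solve the cyclic system.

**Necessity.** We begin with one obstruction.

**Lemma 7.** *Suppose that a mesh $K$ of a strongly connected digraph consists of three internally disjoint paths $\Pi_1,\Pi_2,\Pi_3$ from a port $a$ to a port $b$, where:*

- *$\Pi_1$ contains at least two loops of the digraph;*
- *$\Pi_2$ contains at least two loops, or has exactly two edges, one of which is a loop;*
- *$\Pi_3$ contains a removable arc $g$.*

*Then the digraph is not $(\mathbb C,\mathbb C)$-exact.*

*Proof.* Take a circulation $f$ that vanishes only on $g$, and put $\theta_e:=\operatorname{arccot}(f_e/\varepsilon)\in(0,\pi/2]$. Fix $\varepsilon>0$ so small that $\sum_{e\in K-g}\theta_e<\pi/2$.

Add flow along a directed cycle through $g$ until the angles on $\Pi_3$ sum to $\pi/2$. No flow is needed if $g$ is its only edge. Then lower the flow on one loop in each of $\Pi_1$ and $\Pi_2$ until their angles also sum to $\pi/2$. These flows remain positive. Let $\omega_v$ be the sum of the angles from $a$ to $v$.

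Put $\zeta=\exp(2\pi\mathrm i/3)$ and $h_k(\omega)=(\cos\omega,\zeta^k\sin\omega)$. Let $P_v=h_k(\omega_v)$ for $v\ne b$ on $\Pi_k$, and $P_b=(0,1)$. Give the Hermitian matrix $W_K$ the diagonal required in Lemma 6 and the entry $-\varepsilon/\sin\theta_e$ on each edge $e$, except that the entry $(v,b)$ on $\Pi_k$ is multiplied by $\zeta^k$.

The identity
$$\cos\theta\,h_k(\omega)-h_k(\omega\pm\theta)=\mp\sin\theta\,h_k'(\omega)$$
shows that $W_KP$ vanishes at the interior ports. At $a$ it equals $-\varepsilon\sum_k(0,\zeta^k)=0$, and at $b$ it equals $\varepsilon\sum_k\bar\zeta^k(-1,0)=0$. The M-matrix test again applies with the vector $\cos\omega+\sin\omega$.

If the digraph were exact, Lemma 6 would give $\xi\ne0$ such that $|P_v\xi|$ is the same at both ends of every loop in $K$. On $\Pi_k$,
$$|P_v\xi|^2=\tfrac12\|\xi\|^2+\alpha\cos2\omega_v+\beta_k\sin2\omega_v,$$
where $\alpha=\tfrac12(|\xi_1|^2-|\xi_2|^2)$ and $\beta_k=\operatorname{Re}(\zeta^k\bar\xi_1\xi_2)$. A loop $vw$ on $\Pi_k$ therefore forces
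$$\alpha\sin(\omega_v+\omega_w)=\beta_k\cos(\omega_v+\omega_w).$$
Two loops on $\Pi_1$ give distinct sums $\omega_v+\omega_w$ in $(0,\pi)$, so $\alpha=\beta_1=0$. Some loop on $\Pi_2$ has $\omega_v+\omega_w\ne\pi/2$, so $\beta_2=0$. Hence $\bar\xi_1\xi_2=0$ and $|\xi_1|=|\xi_2|$, which gives $\xi=0$, a contradiction. ∎

Let $G$ be exact, with a loop at every node. It contains none of the following configurations, nor their reverses. In each case, we apply Lemma 7 to the configuration with the indicated loops.

**(F1)** *Two directed paths from $i$ to $j\neq i$, one of length at least three, and a directed path from $j$ to $i$, all internally disjoint.*

Keep all loops. The three paths in the port graph join $y_i$ and $u_j$. The return path gives $\Pi_1$, and the long path gives $\Pi_2$. The third path is a single removable arc or contains a loop.

**(F2)** *Two directed cycles of length at least three that share exactly one node $i=j$, or that are disjoint and joined by a two-way path meeting them only at its ends $i$ and $j$.*

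Keep the loop at $i$, and the loops at the nodes of the cycles other than $i$ and $j$. The three paths join $u_i$ and $y_i$. The two cycles give $\Pi_1$ and $\Pi_2$, the latter running out and back along the two-way path. The loop at $i$ is $\Pi_3$.

**(F3)** *A directed cycle of length at least three containing an arc $i\to j$, and a node $k$ outside it, with arcs $k\to i$, $k\to j$ and an arc from the cycle to $k$.*

Keep the loops on the cycle. Take $\Pi_2=u_iy_iu_j$ and $\Pi_3=u_iy_ku_j$. The rest of the cycle gives $\Pi_1$.

We may assume that $G$ has no leaves and at least four nodes, and we must show that it is a ring. Loops are ignored from here on. An *ear* of a sub-digraph $H$ is a directed path with distinct ends in $H$ and no other node or arc in $H$.

**(E)** *In a strongly connected digraph with no cut node, every sub-digraph $H$ that contains at least two nodes, but not all nodes, has an ear with an interior node.*

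Suppose not. Then for each $x\notin H$, all directed paths from $H$ to $x$ and from $x$ to $H$ that meet $H$ only once do so at the same node $h(x)$. Every neighbor of $x$ either equals $h(x)$ or lies outside $H$ and has the same value of $h$. So $h(x)$ is a cut node, a contradiction.

**Step 1: $G$ has no cut node, and has a directed cycle of length at least three.**

Each block of the underlying undirected graph is strongly connected. In a block with at least three nodes, every node lies on a directed cycle of length at least three. Indeed, take an arc of the block at that node. If it has no reverse arc, any cycle through it will do. Otherwise, apply (E) to its two ends.

If there were two such blocks, a closest pair would give (F2). Since $G$ has no leaves, it is a single such block.

**Step 2: Every ear of a longest directed cycle $C$ has length at most two and skips exactly one node of $C$. No two consecutive nodes of $C$ are both skipped.**

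By (F1), an ear and the segment of $C$ that it bypasses both have length at most two. By maximality of $C$, the segment has length two.

Suppose that $1\to2\to3\to4$ lies on $C$, with $4=1$ if $C$ is a triangle, and that there are ears $R$ from 1 to 3 and $R'$ from 2 to 4. They have no common interior node $x$, since $2\to x\to3$ would lengthen $C$. Let $C'$ be the cycle obtained by rerouting $C$ along $R$.

- If $R'$ is an arc and $C'$ has length at least three, we have (F3) with $k=2$.
- If $R'=2\to x\to4$ and $C$ is not a triangle, we have (F1) with $i=1$ and $j=4$.
- If $R'=2\to x\to4$ and $C$ is a triangle, consider the cycle $1\to2\to x\to1$. If $R$ has an interior node, this cycle and $C'$ form (F2). Otherwise, this cycle and node 3 form the reverse of (F3).

The only remaining case is that $C$ is a triangle and both ears are arcs. By (E), some ear has an interior node. The node that it skips is consecutive to 2 or to 3, which puts us in one of the cases above.

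**Step 3: $G$ is a ring.**

Consider the rings $H\subseteq G$ that contain a longest cycle of $G$ and in which every stage with a relay has at least two paths. A longest cycle is itself such a ring. Choose $H$ with the most arcs.

If $H\ne G$, then $H$ has an ear $R$, from $i$ to $j$ say: use a missing arc if $H$ is spanning, and (E) otherwise. A longest cycle of $H$ passes through a relay in every stage that has one. So $i$ and $j$ are not relays of the same stage, as $R$ would then give a longer cycle. Hence some longest cycle $C\subseteq H$ contains both.

By Step 2, $R$ has length at most two and skips one node $s$ of $C$. Every relay on $C$ is skipped by another path of its stage, so $i$ and $j$ are hubs, again by Step 2.

If $s$ is a relay, add $R$ to its stage. If $s$ is a hub, the stages $i\to s$ and $s\to j$ are single arcs, so we can merge them into one stage and add $R$ to it. Either case contradicts the maximality of $H$. Thus $G=H$ is a ring. ∎
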